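# Coexisting Balanced States in Strongly Coupled, Low-Rate Networks with Mixed Synaptic Receptors

Claude

*Autonomous unpublished manuscript*

**In a balanced network with linear synapses a linear equation fixes the mean firing rate, and such networks are usually thought to have a single balanced state. We prove that they can have many. We study sparse random networks of stochastically spiking neurons with a saturating transfer function, in which all cells receive statistically identical, inhibition-dominated input through several receptor types. Call a receptor dominant if it carries more charge than the faster receptors and injects more shot noise than the slower ones. At low mean rate, large in-degree and strong coupling, every receptor that is dominant by a polylogarithmic margin supports its own balanced state. A uniform pulse of suitable duration selects this state, and the infinite network never leaves it. The states have asymptotically the same mean rate, but widely different Fano factors and rate heterogeneity. Conversely, only a dominant receptor can govern the input fluctuations. For Gauss-Rice neurons with sufficient fast external noise and well separated receptors, we show that the stationary mean-field equations, taken without the Poisson approximation, have at low rates at least as many solutions as there are receptor types.**

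## I. Introduction

Cortical neurons fire irregularly and at very unequal rates. The theory of the balanced state attributes both facts to strong excitation and inhibition that cancel on average, so that the remaining fluctuations decide which neuron fires and when [1–3]. The cancellation imposes a linear equation on the population rates, which generically has one solution. This is commonly taken to mean that a plain balanced network cannot retain a trace of a past stimulus. Multistability has instead been obtained by tuning the mean coupling [4], by structuring the connectivity [5], or by making the synapses nonlinear [6].

The balance equation fixes only the mean. All other statistics follow from nonlinear self-consistency conditions. Schmidt, Hiemeyer and Wolf [7] made these conditions explicit for Gauss-Rice neurons with arbitrary mixtures of fast and slow receptors. They raised the question of how the receptor mixture shapes firing rate heterogeneity, and named working memory circuits as a target. Their calculation treats the summed presynaptic spike train as a Poisson process. A sum of independent spike trains, however, keeps the autocorrelation of its components [8], which must therefore be determined self-consistently as well [9]. With slow synapses this feedback can produce slow rate fluctuations [10, 11].

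Here we show that, for mixed receptors, the same feedback makes the balanced state non-unique. For strongly coupled networks of stochastic neurons at low rates, we determine up to logarithmic factors which receptors can govern a balanced state (Theorems 1 and 2). The corresponding states coexist in one network, and their number can be arbitrarily large. The proof treats the spiking dynamics at fixed large in-degree, for all times, in the limit of many neurons. We then return to the Gauss-Rice model of [7], with fast external noise added. With $m$ well separated receptors and at low rates, its full stationary mean-field equations have at least $m$ solutions (Theorem 3). One of them can have a broad log-normal rate distribution while the others have almost uniform rates.

## II. Methods

### A. Network topology and setup

There are two populations $l=E,I$ of $N$ neurons each. A neuron $j$ of population $l$ connects to each other neuron $i$ independently with probability $\kappa_lK/N$, in which case $A_{ij}=1$; otherwise $A_{ij}=0$. Both populations receive statistically identical input, as in model A of [12]. We allow $\kappa_E=0$, which gives a purely inhibitory network.

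Time is measured in units of the inverse maximal firing rate. The mean rate will be a small number $\varepsilon$, and we write
$$L=\ln(1/\varepsilon).$$
The synapses use $m$ receptor types with time constants $1\le\tau_1<\dots<\tau_m\le1/\varepsilon$. The synaptic kernels are
$$f_l=\sum_{a=1}^mJ_{la}e_a,\qquad e_a(t)=\tau_a^{-1}e^{-t/\tau_a}\mathbf 1_{t>0},\qquad J_{la}\ge0 .$$
The network starts at time $0$ with no earlier spikes. With $s_j$ the spike train of neuron $j$, neuron $i$ receives
$$V_i=I^{\rm ext}+\frac1{\sqrt K}\Big(\sum_{j\in E}A_{ij}\,f_E*s_j-\sum_{j\in I}A_{ij}\,f_I*s_j\Big)\tag{1}$$
and fires with intensity $\phi(\lambda V_i(t))$. Here $\lambda\ge1$ is the overall coupling strength, and $\phi:\mathbb R\to[0,1]$ is any measurable function with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Let $F=\kappa_If_I-\kappa_Ef_E$. We assume that inhibition dominates, in the following sense:
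$$F(0+)>0,\qquad\text{and the Laplace transform }\hat F(\xi)\text{ has no zero in }\operatorname{Re}\xi\ge0 .\tag{2}$$
This holds for every purely inhibitory network, since then $\operatorname{Re}\hat F>0$. It also holds if inhibition uses only the fastest receptor and $\kappa_IJ_{I1}>\kappa_E\sum_aJ_{Ea}$, since $|1+\xi\tau|$ increases with $\tau$.

The drive is the same for all neurons and begins with a pulse of duration $D\ge0$:
$$I^{\rm ext}=\sqrt K\,F*r+\iota,\qquad r=\tfrac12\text{ on }[0,D),\quad r=\varepsilon\text{ on }[D,\infty).\tag{3}$$
The perturbation $\iota$ is any deterministic $C^1$ function with $|\iota|,|\iota'|\le1$. It can be chosen so that, from some finite time on, the drive is exactly the constant $\sqrt K\varepsilon\hat F(0)$, whatever $D$ was.

### B. Input current statistics

We take $N\to\infty$ at fixed $K$. Consider the random tree in which each neuron has independent Poisson$(\kappa_lK)$ numbers of presynaptic children of each type $l$. The following reduction is standard in spirit [13] and is proved in App. 1.

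**Lemma 1.** *The dynamics on the tree is well defined. On every bounded time interval, the spike trains and currents of any fixed set of distinct neurons converge in law to independent copies of those of the root. Population averages of spike counts, currents and their squares converge in probability to the corresponding expectations.*

We call this limit the infinite network. Let $s$ and $V$ be the spike train and input of the root, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm. Given $V$, the train $s$ is a Poisson process. With $\nu(u)=\mathbb E\phi(\lambda V(u))$ and $R(u,v)=\mathbb E[\phi(\lambda V(u))\phi(\lambda V(v))]$, this gives
$$\mathbb E[s(du)s(dv)]=[\nu(u)\delta(u-v)+R(u,v)]\,du\,dv.\tag{4}$$
Define
$$\mathbf J_a=(\sqrt{\kappa_E}J_{Ea},\sqrt{\kappa_I}J_{Ia}),\qquad J_a=|\mathbf J_a|,\qquad \bar J=\Big|\sum_a\mathbf J_a\Big|,$$
and assume $J_a>0$. Put $y_a=e_a*s$ and $\mathbf y=\sum_a\mathbf J_ay_a$. The children of the root carry independent copies of $s$, so $V$ is a compound Poisson process with
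$$\mu:=\mathbb EV=\iota+\sqrt K\,F*(r-\nu),\qquad \operatorname{Cov}(V(u),V(v))=\langle\mathbf y(u),\mathbf y(v)\rangle .\tag{5}$$
Let $\sigma(t)=\|\mathbf y(t)\|$, and let $\rho(u,v)\ge0$ be the correlation coefficient of $V(u)$ and $V(v)$. The current through receptor $a$ has standard deviation $\sigma_a(t)=J_a\|y_a(t)\|$ across the network. All terms of $\mathbf y$ are nonnegative, so $\max_a\sigma_a\le\sigma\le\sum_a\sigma_a$.

We use two statistics of the spikes. The Fano factor $\mathcal F(t)$ is the variance-to-mean ratio, across neurons, of the spike count in $[t,t+1/\varepsilon)$. The rate heterogeneity $H(T)$ is the squared coefficient of variation, across neurons, of the firing rate measured over $[0,T)$.

### C. The balance condition

Let $Z,Z'$ be standard Gaussians with correlation $\varrho$. Define $h$ by $\mathbb P(Z>h)=\varepsilon$, and set
$$\mathcal R(\varrho)=\mathbb P(Z>h,\,Z'>h).$$
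A *replica* of $V$ is an input $V'$ formed from the same children, where the children carry independent, identically distributed pairs $(s_j,s_j')$ whose two components both have the law of $s$. The case $V'=V$ is included.

The symbols $O(\cdot)$ and $o(1)$ refer to $K,\lambda\to\infty$ with all other parameters fixed. They are always uniform in the time arguments and in $\iota$.

**Lemma 2.** *We have $\mu=O(1)$ and $\int_u^t(\nu-r)=O((1+t-u)/\sqrt K)$. For all $u,v\ge D+1$, and uniformly over replicas,*
$$\nu(u)=\varepsilon+o(1),\qquad \mathbb E[\phi(\lambda V(u))\phi(\lambda V'(v))]=\mathcal R\big(\operatorname{Corr}(V(u),V'(v))\big)+o(1).\tag{6}$$

The proof is in App. 2. The network thus cancels its drive of order $\sqrt K$ at all times, and its mean rate forgets the pulse.

### D. Mixed receptor types

The number $J_a$ measures the charge carried by receptor $a$. Under Poisson input of rate $\varepsilon$, its current would have shot noise variance $\varepsilon J_a^2/2\tau_a$. We say that receptor $n$ is **$\Gamma$-dominant** if
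$$\sum_{a<n}J_a+\sum_{a>n}J_a\sqrt{\tau_n/\tau_a}\ \le\ J_n/\Gamma .\tag{7}$$
It then exceeds the faster receptors in charge and the slower ones in shot noise. Several receptors of the same synapse can be dominant at once.

### E. The Gauss-Rice network

A Gauss-Rice neuron low-pass filters its input and fires at each upward threshold crossing, without reset. As in [7], we treat this model in the stationary Gaussian mean-field description. The time unit is now the membrane time constant, and the $\tau_a$ are any increasing positive numbers. With $e_M(t)=e^{-t}\mathbf 1_{t>0}$, put
$$g_a=e_M*e_a,\qquad \mathbf g=\sum_a\mathbf J_ag_a,$$
$$k_a(t)=\int g_a(u)g_a(u+t)\,du,\qquad k(t)=\int\mathbf g(u)\cdot\mathbf g(u+t)\,du .$$
The thresholds have Gaussian heterogeneity of variance $\alpha_0^2$. The drive carries white noise of power $S\varepsilon$, filtered by the fastest receptor. The balance equation fixes the rate $\varepsilon$ and leaves the mean distance $\theta$ to threshold free.

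A **stationary balanced state** is a centered stationary Gaussian process $X$ with $C^1$ paths, together with a level $\theta>0$, with the following properties. The upcrossings of $\theta$ have rate $\varepsilon$ and second moment measure $\varepsilon[\delta(u-v)+p(u-v)]\,du\,dv$, and
$$\operatorname{Cov}(X(0),X(t))=\alpha_0^2+\varepsilon\,[Sk_1+k+k*p](t).\tag{8}$$
The Poisson closure of [7] is obtained by setting $S=0$ and replacing the function $p$ by its limit at infinity.

## III. Results

### A. A persistent balanced state for every dominant receptor

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Consider the network of Sec. II A with $\varepsilon\le\varepsilon_0$. Let receptor $n$ be $L^3$-dominant, and choose the pulse duration so that*
$$\tau_n^2/L\ \le\ 1+(D+D^2)/\varepsilon\ \le\ \tau_n^2 .\tag{9}$$
*There is a $K_0$, depending on $\phi$ and the other parameters but not on $\iota$, such that for all $K,\lambda\ge K_0$ the infinite network has the following properties. Throughout, $t$ ranges over $[4\tau_n,\infty)$.*

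1. *The mean rate satisfies $|\nu(t)-\varepsilon|\le\varepsilon^2$.*
2. *Receptor $n$ governs the input fluctuations:*
$$c\,\varepsilon J_n^2/L\le\sigma_n(t)^2\le C\varepsilon J_n^2,\qquad \sum_{a\ne n}\sup_t\sigma_a(t)\le CL^{-2}\inf_t\sigma_n(t).$$
3. *The Fano factor satisfies $c\tau_n/L\le\mathcal F(t)\le CL\tau_n$. If $\tau_n\le L^{1/4}$, then $|\mathcal F(t)-1|\le CL^{-1/2}$.*
4. *As $T\to\infty$, every limit point of $H(T)$ lies between $cL\,\varepsilon\bar J^2/J_n^2$ and $CL^2\varepsilon\bar J^2/J_n^2$.*

If $n<n'$ are both $L^3$-dominant, Eq. (7) gives $J_{n'}\ge L^3J_n$ and $\tau_{n'}\ge L^{12}\tau_n$. For small $\varepsilon$, the ranges of input variance, Fano factor and rate heterogeneity belonging to $n$ and $n'$ are therefore disjoint. Under one and the same constant drive, the network stays forever in whichever range the pulse selected.

**Corollary.** *For small $\varepsilon$ and every $m\le L/(13\ln L)$, there is a network with $m$ receptor types and $m$ such persistent states.*

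*Proof.* Put $\Lambda=3L^3$, $J_a=\Lambda^{a-1}$ and $\tau_a=\Lambda^{4(a-1)}$. Then $\tau_m\le1/\varepsilon$. For each $n$, the left side of (7) is at most $2J_n/(\Lambda-1)<J_n/L^3$. A purely inhibitory network with these values satisfies (2). ∎

The dominance inequalities in this example are strict, so the weights need no fine tuning. The same values of $J_a$ can be realized with fast inhibition and mixed excitation by taking $\kappa_I/\kappa_E$ large. State $1$ is reached without a pulse and is the familiar balanced state, with Fano factor close to one.

The mechanism is as follows. Once a slow receptor is strongly charged, it holds a few neurons above threshold for a long time. These neurons fire bursts, and the bursts recharge the receptor. Without bursts, the same receptor averages over nearly independent spikes, and faster noise masks its fluctuations. The main difficulty is to show that bursts do not lengthen until they charge the next slower receptor. We exclude this by proving that the network amplifies its own spiking noise, and so forgets which neurons were active within a time $5L\tau_n$. The proof is in Apps. 3 and 4.

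### B. Dominance is necessary

Let $\bar\sigma_a^2=\limsup_{T\to\infty}T^{-1}\int_0^T\sigma_a(t)^2dt$.

**Theorem 2.** *In the infinite network, for any drive and any $K$, $\lambda$ and $\phi$, suppose that $\bar\sigma_n>0$ and $\sum_{a\ne n}\bar\sigma_a\le\bar\sigma_n/\Gamma$. Then receptor $n$ is $\Gamma$-dominant.*

*Proof.* Let $s_T$ be the restriction of $s$ to $[0,T)$. Then
$$\int_0^Ty_a^2\,dt+\frac{\tau_a}2y_a(T)^2=\iint\frac{e^{-|u-v|/\tau_a}}{2\tau_a}s_T(du)s_T(dv)=\frac1{2\pi}\int\frac{|\hat s_T(\omega)|^2}{1+\omega^2\tau_a^2}d\omega .$$
The last expression decreases with $\tau_a$. The middle one, multiplied by $\tau_a$, increases with $\tau_a$. Take expectations, divide by $T$, and use that $\mathbb Ey_a(T)^2$ is bounded. This gives
$$\bar\sigma_a/J_a\ge\min\big(1,\sqrt{\tau_n/\tau_a}\big)\,\bar\sigma_n/J_n .$$
Multiplying by $J_a$ and summing over $a\neq n$ yields (7). ∎

Thus (7) is the criterion for a receptor to be able to govern a balanced state, up to the logarithmic margin in Theorem 1.

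### C. Self-consistent firing rate distributions of the Gauss-Rice network

**Theorem 3.** *For each $\tau_1>0$ there is an $S_0$ with the following property. Fix $S\ge S_0$, $m\ge2$ and $\chi\ge0$. Let $\alpha_0^2=\chi\varepsilon/L$, and suppose that*
$$J_1=1,\qquad L^3J_a^2\le J_{a+1}\le L^{-3}\sqrt{\tau_{a+1}/\tau_a}\quad(a<m),\qquad J_m\le\varepsilon^{-1/20}.\tag{10}$$
*For all sufficiently small $\varepsilon$, the Gauss-Rice network has stationary balanced states $n=1,\dots,m$ with distinct membrane potential variances. They have the following properties.*

1. *In each state $X=\alpha x+\tilde X$, where $x$ is a standard Gaussian and $\tilde X$ is an independent mixing process. The neuron with quenched variable $x$ fires at the long-time rate*
$$\nu(x)=\nu^{\max}\exp\Big(-\frac{(\theta-\alpha x)^2}{2\sigma_V^2}\Big),\tag{11}$$
*with constants $\nu^{\max},\theta,\alpha,\sigma_V$ that depend on the state.*
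2. *In state $1$, as $\varepsilon\to0$, $\ln(\nu/\varepsilon)$ converges in law to a Gaussian with mean $-\beta^2/2$ and variance $\beta^2=4\chi(1+\tau_1)/(S+1)$.*
3. *In each state $n\ge2$, $\nu/\varepsilon\to1$ in probability. A spike is accompanied on average by at least $\sqrt{\tau_n}$ further spikes of the same neuron within a time $\tau_n/L$.*

Equation (11) gives exactly the family of rate distributions derived in [7]. That family therefore survives the removal of the Poisson approximation, but the network parameters do not determine which of its members is self-consistent. The proof is in App. 5.

## IV. Discussion

We have shown that uniqueness of the balanced mean rate does not imply uniqueness of the balanced state. At low rates and strong coupling, an unstructured network with linear synapses can store the order of magnitude of a pulse duration in the time scale of its fluctuations. The stored value shows in the Fano factor and in the rate heterogeneity, but asymptotically not in the population rate. This is reminiscent of the increased irregularity of prefrontal activity during delay periods [14].

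The closest earlier results concern random rate networks. A fixed point can coexist with chaos when the transfer function is expansive [15, 16], and weak and strong chaos can coexist for suitable couplings and baseline inputs [17]. These studies rest on dynamical mean-field calculations and simulations. The onset of slow fluctuations in balanced networks was analyzed by the same means in [10, 11]. We know of no earlier demonstration that a receptor mixture gives a balanced spiking network many states at one mean rate. Our comparison of two runs of the same network follows the idea used to show chaos in the binary balanced network [2].

The results have limits.

- They are asymptotic, and we do not claim that measured receptor ratios satisfy their hypotheses.
- Theorem 1 confines the statistics to disjoint ranges. It does not prove convergence to stationarity within a range. For finite networks it shows only that the lifetime of each state diverges with $N$.
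- Theorem 3 concerns stationary mean-field solutions and does not address their stability. Its slow states involve excursions above threshold, where the Gauss-Rice neuron is unrealistic. Theorem 1 covers monotone transfer functions, so coexistence does not depend on that feature.

Populations with different input statistics, and the lifetime at finite $N$, are natural next problems.

## Appendices

### 1. The large network limit (Lemma 1)

Give each neuron an independent unit-rate Poisson process on $[0,\infty)\times[0,1]$, its *clock*. A point $(t,x)$ of the clock of neuron $i$ is a spike if $x<\phi(\lambda V_i(t))$. This decision depends only on earlier points of presynaptic neurons.

The spikes of $i$ up to time $T$ are therefore determined by its in-neighborhood of depth $d$, unless some self-avoiding path of length $d$ into $i$ carries clock points at increasing times. In the graph and in the tree, the expected number of such chains is at most
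$$((\kappa_E+\kappa_I)K)^d\,T^{d+1}/(d+1)!,$$
which tends to zero as $d\to\infty$. This defines the dynamics on the tree.

For fixed $d$, the in-neighborhoods of finitely many neurons converge in total variation to independent copies of the tree truncated at depth $d$. This proves convergence in law. Spike trains are dominated by their clocks, so all moments of counts and currents are bounded in $N$. Asymptotic independence of pairs then gives convergence of the population averages. ∎

### 2. Balance (Lemma 2)

*Bounded mean input.* Put $\tilde\mu=\mu-\iota$. The function $\hat F$ is rational, so (2) gives $F(0+)/\hat F(\xi)=\xi+b+\hat G(\xi)$ with $b\in\mathbb R$ and $G\in L^1(0,\infty)$. By (5), almost everywhere,
$$\tilde\mu'=\sqrt KF(0+)(r-\nu)-b\tilde\mu-G*\tilde\mu,\qquad\tilde\mu(0)=0.\tag{12}$$
Domination by the clock bounds all moments of $y_a(t)$ uniformly in $t$, $K$ and $\lambda$. In particular $\sigma$ is bounded. By Chebyshev's inequality there is an $M>1$, independent of $K$ and $\lambda$, such that $\nu\ge3/4$ when $\tilde\mu\ge M-1$, and $\nu\le\varepsilon/2$ when $\tilde\mu\le1-M$.

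Until $|\tilde\mu|$ first reaches $M$, the last two terms of (12) are bounded by $(|b|+\|G\|_1)M$. For large $K$, the derivative therefore points toward zero whenever $M-1\le|\tilde\mu|\le M$. Hence $M$ is never reached, and
$$\mu=O(1),\qquad\mu'=\sqrt KF(0+)(r-\nu)+O(1).\tag{13}$$
Integration gives the bound on $\int(\nu-r)$. The $\delta$ term in (4) then bounds $\sigma(t)$ away from zero for $t\ge1/2$. Also, $\sigma^2$ is uniformly Lipschitz, because $\nu,R\le1$.

*Gaussian approximation.* The centered pair $(V(u),V'(v))$ is compound Poisson. By the uniform third moment bound, its log-characteristic function at $\omega$ differs from that of the Gaussian with the same covariance by $O(|\omega|^3/\sqrt K)$.

For $u,v\ge1/2$, the means are bounded and both variances are bounded above and below. Every subsequential limit is thus Gaussian with nondegenerate marginals. Moreover $\phi(\lambda x)\to\mathbf 1_{x>0}$ uniformly outside any neighborhood of zero. Up to a uniform $o(1)$, we may therefore replace the pair by its Gaussian counterpart and $\phi(\lambda\,\cdot)$ by the step function. In particular, with $\Phi$ the normal distribution function,
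$$\nu(u)=\psi(u)+o(1),\qquad \psi(u):=\Phi(\mu(u)/\sigma(u)).$$

*Pointwise balance.* Fix $\eta>0$. Choose $t_\eta\in(0,1/2]$ so that $|\Phi(x/\sigma(u))-\Phi(x/\sigma(t))|<\eta$ for all $x$ whenever $u,t\ge1/2$ and $|t-u|\le t_\eta$.

Suppose that $\psi(t)>\varepsilon+3\eta$ for some $t\ge D+1$. Let $(u_0,t]$ be the largest interval ending at $t$, inside $(t-t_\eta,t]$, on which $\psi>\varepsilon+2\eta$. For large $K$ and $\lambda$, Eq. (13) gives $\mu'\le-\eta F(0+)\sqrt K/2$ on this interval. Hence $\mu(u_0)\ge\mu(t)$, and so $\psi(u_0)>\varepsilon+2\eta$. By continuity, $u_0=t-t_\eta$. Then $\mu$ changes by order $\sqrt K$, contradicting (13).

The case $\psi(t)<\varepsilon-3\eta$ is symmetric. So $\mu/\sigma=-h+o(1)$ after time $D+1$, and (6) follows. ∎

### 3. Gaussian estimates

In this appendix and the next, $c$ and $C$ are absolute positive constants that may change from line to line, and $L$ is larger than an absolute constant. Let $\varphi$ be the normal density. We have $L\le h^2\le2L$ and $\varphi(h)\ge h\varepsilon$.

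The function $\mathcal R$ is continuous on $[-1,1]$, with $\mathcal R(0)=\varepsilon^2$. By Plackett's identity [18],
$$\mathcal R'(\varrho)=\frac{e^{-h^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}>0 .$$
For $\varrho\ge1-2/L$ this is at least $c\varphi(h)\sqrt L\ge c\varepsilon L$. Therefore
$$\mathcal R(\varrho)-\mathcal R(\varrho')\ge c\varepsilon\min\{L(\varrho-\varrho'),1\}\qquad\text{if }\varrho\ge1-1/L,\ \varrho'\le\varrho .\tag{14}$$

Now let $0\le\varrho\le1$. The Hermite expansion of $\mathcal R$ has nonnegative coefficients and begins with $\varepsilon^2+\varphi(h)^2\varrho$. Gaussian hypercontractivity [19] states that $\mathbb E[f(Z)g(Z')]\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$, so $\mathcal R(\varrho)\le\varepsilon^{2/(1+\varrho)}$. Together these give
$$\varepsilon^2(1+L\varrho)\ \le\ \mathcal R(\varrho)\ \le\ \min\{\varepsilon^2e^{2L\varrho},\ \varepsilon e^{-L(1-\varrho)/2}\}.\tag{15}$$

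### 4. Persistence (Theorem 1)

Part 1 follows from Lemma 2. For the rest, write
$$\tau=\tau_n,\quad y=y_n,\quad Y=\|y\|,\quad z=Y/\sqrt\varepsilon,\quad\Sigma=\sum_{a\ne n}\sigma_a .$$
We require finitely many $o(1)$ terms to be smaller than positive numbers that do not depend on $K$, $\lambda$ or time. This fixes $K_0$. Differential inequalities hold almost everywhere.

**Step 0: the pulse.** By (9), $t_*:=D+1\le2\tau$. After $t_*$ we have $\varepsilon/2\le\nu\le2\varepsilon$ and $R\le2\varepsilon$. Hence
$$\|s[u,t)\|^2\le2\varepsilon\,[(t-u)+(t-u)^2]\qquad(t_*\le u\le t).\tag{16}$$
Let $\zeta=s[0,t_*)$. Lemma 2 gives $\mathbb E\zeta=D/2+\varepsilon+o(1)$. Also
$$\max\{\mathbb E\zeta,(\mathbb E\zeta)^2\}\le\mathbb E\zeta^2\le(1+t_*)\mathbb E\zeta .$$
So $\mathbb E\zeta^2$ is comparable to $\varepsilon+D+D^2$, and (9) gives $c\varepsilon\tau^2/L\le\|\zeta\|^2\le C\varepsilon\tau^2$.

For $t\ge3\tau$, these early spikes contribute at most $\zeta\tau_a^{-1}e^{-\tau/\tau_a}\le\zeta/\tau$ to $y_a(t)$. The later spikes contribute at most $\sqrt{3\varepsilon}$ in norm. Using the $\delta$ term of (4) for a lower bound, we obtain
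$$\|y_a(t)\|\le C\sqrt\varepsilon\ \text{ for all }a,\qquad z(t)^2\ge c/\tau\qquad(t\ge3\tau).\tag{17}$$
On $[3\tau,4\tau]$ we have $y\ge e^{-4}\zeta/\tau$, so $z\ge c/\sqrt L$ there.

Finally, $\|s[0,3\tau)\|\le C\sqrt\varepsilon\,\tau$, which gives $\|y_a(3\tau)\|\le C\sqrt\varepsilon\,\tau/\tau_a$. With (17) and dominance, $\Sigma(3\tau)\le CL^{-3}J_n\sqrt\varepsilon$. Let $T_*\le\infty$ be the first time after $3\tau$ at which
$$\Sigma=L^{-2}J_n\sqrt\varepsilon .$$
In Steps 1–4 all times lie in $[3\tau,T_*]$. Step 5 shows that $T_*=\infty$.

**Step 1: short-time correlation.** Let $t\ge4\tau$ and $z(t)\ge1/L$. Put $\ell=\tau z(t)/\sqrt L$, which is at most $\tau$ by (17). We claim that, if $\ell\ge1$,
$$\rho(u,t)\ge1-1/L\quad\text{and}\quad\sigma(u)\ge\sigma(t)/2\qquad\text{for }t-\ell/16\le u\le t.\tag{18}$$
Indeed, $0\le y(t)-e^{-(t-u)/\tau}y(u)\le s[u,t)/\tau$, and (16) gives $\|s[u,t)\|\le\sqrt\varepsilon\,\ell/2$. Thus
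$$\|\mathbf y(t)-e^{-(t-u)/\tau}\mathbf y(u)\|\le J_n\sqrt\varepsilon\Big(\frac{z(t)}{2\sqrt L}+\frac2{L^2}\Big)\le\frac{\sigma(t)}{\sqrt L}.$$
The left side is at least $\sigma(t)\sqrt{1-\rho(u,t)^2}$, and also at least $\sigma(t)-\sigma(u)$. This proves (18).

**Step 2: receptor $n$ stays charged.** By (4),
$$\tau(Y^2)'=-2Y^2+\frac{\nu(t)}\tau+2\int_0^te_n(t-u)R(u,t)\,du .\tag{19}$$
Let $t\ge4\tau$ and $z(t)\ge1/L$. The last two terms of (19) sum to at least $c\varepsilon\ell/\tau=c\varepsilon z/\sqrt L$. If $\ell<1$, the term $\nu/\tau$ suffices. If $\ell\ge1$, then $R\ge c\varepsilon$ on the window (18), by (6) and (14).

So $\tau(z^2)'\ge z(c/\sqrt L-2z)$ whenever $z\ge1/L$. With Step 0, we conclude that on all of $[3\tau,T_*]$
$$z\ge c/\sqrt L,\qquad \sigma\le2J_nY .\tag{20}$$
The integral in (19) equals $\mathbb E[\phi(\lambda V(t))y(t)]\le\sqrt{\nu(t)}\,Y$. By (17), $1/\tau\le Cz$. Hence we also have
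$$\tau(Y^2)'\le-2Y^2+C\varepsilon z .\tag{21}$$

**Step 3: spiking noise is amplified.** Fix $t_0\ge3\tau$, and call the root generation $0$. Let $\mathcal G_j$ be generated by the tree and all clocks, except for the points after $t_0$ of the neurons in generations $0,\dots,j-1$. Put $P_j=\mathbb E[\,\cdot\,|\mathcal G_j]$ and $Q_j=1-P_j$, and define
$$\rho_j(u,v)=\frac{\langle P_j\mathbf y(u),P_j\mathbf y(v)\rangle}{\sigma(u)\sigma(v)},\qquad d_j(t)=\frac{\|Q_jy(t)\|^2}{Y(t)^2}.$$
We only use $j\le2L+1$.

Resample the points excluded from $\mathcal G_{j+1}$. This resamples the first $j$ generations in the subtree of each child. It produces a replica $V'$ with $\operatorname{Corr}(V(u),V'(v))=\rho_j(u,v)$. The two clocks of the root are independent after $t_0$, and all spikes before $t_0$ are $\mathcal G_{j+1}$-measurable. By (4) and (6),
$$\langle Q_{j+1}y_a(t),Q_{j+1}y_b(t')\rangle=\iint_{u,v>t_0}e_a(t-u)e_b(t'-v)\,[\nu(u)\delta(u-v)+\Delta_j(u,v)]\,du\,dv,\tag{22}$$
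where $\Delta_0=0$ and $\Delta_j=\mathcal R(\rho)-\mathcal R(\rho_j)+o(1)$.

We claim that $\Delta_j\ge-o(1)$. If this holds for $j$, all inner products (22) are at least $-o(1)$. Since $\mathbf J_a\cdot\mathbf J_b\ge0$, we get $\rho-\rho_{j+1}\ge-o(1)$. The claim for $j+1$ follows because $\mathcal R$ is increasing and uniformly continuous.

We may therefore bound $\rho-\rho_j$ below by keeping only the term $a=b=n$. Using $e_n(t-\cdot)\ge e^{-(t-u)/\tau}e_n(u-\cdot)$, together with (18) and (20), we find
$$\rho(u,t)-\rho_j(u,t)\ge c\,d_j(u)-o(1)\tag{23}$$
for $u=t\ge t_0$, and for all $u\ge t_0$ in the window (18). The $\delta$ term in (22) and the bound (17) provide a starting value:
$$d_1(t)\ge c\min(t-t_0,\tau)/\tau^2 .\tag{24}$$

We next prove a doubling property, for a small absolute constant $c_2$.

*If $0<x\le c_2/\sqrt L$, $t'\ge t_0+\tau$ and $d_j\ge x$ on $[t',T_*]$, then $d_{j+1}\ge2x$ on $[t'+2\tau,T_*]$.*

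Here $x$ does not depend on $K$ or $\lambda$. Let $U=\|Q_{j+1}y\|^2$ and $t\ge t'+\tau$. By (22),
$$\tau U'=-2U+\frac\nu\tau+2\int_{t_0}^te_n(t-u)\Delta_j(u,t)\,du\ \ge\ -2U+\frac{c\varepsilon z}{\sqrt L}\min(Lx,1).$$
If $\ell<1$, the term $\nu/\tau$ gives this bound. If $\ell\ge1$, Eqs. (14), (18) and (23) give $\Delta_j\ge c\varepsilon\min(Lx,1)$ on the window.

Now $d_{j+1}=U/Y^2$. When we combine the last display with (21), the two decay terms cancel:
$$\tau d_{j+1}'\ge\frac1z\Big[c\min\big(\sqrt L\,x,\ L^{-1/2}\big)-Cd_{j+1}\Big].$$
Enlarge $C$ so that $C\ge\sup z$. For $c_2$ small and $L$ large, the first term in the bracket is at least $4Cx$. So the positive part of $4x-d_{j+1}$ decays at rate at least $1/\tau$. After a further time $\tau$, we have $d_{j+1}\ge4x(1-e^{-1})\ge2x$, as claimed.

Start from (24), with $x=\min(c/\tau,c_2/\sqrt L)$ and $t'=t_0+\tau$. Since $\tau\le e^L$, repeated doubling gives some $j\le2L$ with
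$$d_j\ge c_2/\sqrt L\qquad\text{on }[t_2,T_*],\quad t_2:=t_0+4L\tau .\tag{25}$$

**Step 4: decorrelation.** By (23) and (25), $1-\rho_j(u,u)\ge c/\sqrt L$ for $u\ge t_2$. By (6) and (15),
$$\|P_{j+1}\phi(\lambda V(u))\|^2=\mathcal R(\rho_j(u,u))+o(1)\le2\varepsilon e^{-c\sqrt L}.$$
The clock of the root after $t_0$ is independent of $V$ and $\mathcal G_{j+1}$. Therefore
$$P_{j+1}y(t)=e^{-(t-t_2)/\tau}P_{j+1}y(t_2)+\int_{t_2}^te_n(t-u)\,P_{j+1}\phi(\lambda V(u))\,du .$$
Put $W=5L\tau$. For $t\ge t_0+W$, the right side has norm at most $C\sqrt\varepsilon\,e^{-c\sqrt L}$. Adding the other receptors gives $\|P_{j+1}\mathbf y(t)\|\le2L^{-2}J_n\sqrt\varepsilon$.

The vector $\mathbf y(t_0)$ is $\mathcal G_{j+1}$-measurable, so $\rho(t_0,t)\le\|P_{j+1}\mathbf y(t)\|/\sigma(t)$. Since $t_0$ was arbitrary, (20), (6) and (15) give
$$\rho(u,v)\le CL^{-3/2},\qquad |R(u,v)-\varepsilon^2|\le CL^{-1/2}\varepsilon^2\qquad\text{if }|u-v|\ge W.\tag{26}$$

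**Step 5: the other receptors stay small.** Let $a>n$ and $t\le T_*$. Spikes before $3\tau$ contribute at most $C\sqrt\varepsilon\,\tau/\tau_a$ to $\|y_a(t)\|$. By (4) and (26), the squared norm of the remaining part is at most
$$\frac\varepsilon{\tau_a}+\frac{4\varepsilon W}{\tau_a}+2\varepsilon^2\le\frac{C\varepsilon L\tau}{\tau_a},$$
where we used $\varepsilon\le1/\tau_a$. For $a<n$ we use (17). Dominance now gives
$$\sum_{a\ne n}\ \sup_{[3\tau,T_*]}\sigma_a\le CL^{-5/2}J_n\sqrt\varepsilon .$$
This is smaller than $L^{-2}J_n\sqrt\varepsilon$, so $T_*=\infty$. With (17) and (20), part 2 follows.

**Step 6: spike statistics.** By (4) and (6),
$$\mathcal F(t)=1+\iint_{[t,t+1/\varepsilon]^2}\big[\mathcal R(\rho(u,v))-\varepsilon^2\big]\,du\,dv+o(1).$$
The integrand lies in $[0,\varepsilon]$. By (26), lags beyond $W$ contribute at most $CL^{-1/2}$. Hence $\mathcal F\le CL\tau$.

By (20), $\ell\ge c\tau/L$ at all times. If this lower bound is at least one, (14) and (18) give $\mathcal F\ge c\tau/L$. Otherwise the same conclusion follows from $\mathcal F\ge1/2$.

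Now let $\tau\le L^{1/4}$. For any $t_0<v$ we have $\rho(t_0,v)^2\le\rho_1(v,v)$. Equations (23), (24) and (15) then give
$$\mathcal R(\rho(t_0,v))\le\varepsilon\exp\big(-cL\min(v-t_0,\tau)/\tau^2\big)+o(1).$$
Lags up to $W$ thus contribute at most $C\tau^2/L+2We^{-cL/\tau}+o(1)\le CL^{-1/2}$. This proves part 3.

Finally, let $u$, $v$ and $|u-v|$ be large. By (26), $\langle\mathbf y(u),\mathbf y(v)\rangle$ lies between $\varepsilon^2\bar J^2/2$ and $2\varepsilon^2\bar J^2$. By part 2,
$$c\,\varepsilon\bar J^2/J_n^2\le\rho(u,v)\le CL\,\varepsilon\bar J^2/J_n^2 .$$
Since $L\rho\le1$ by (26), Eqs. (6) and (15) show that $R(u,v)-\nu(u)\nu(v)$ is comparable to $L\rho(u,v)\varepsilon^2$. Averaging over $[0,T]^2$ and letting $T\to\infty$ proves part 4. ∎

### 5. Stationary states of the Gauss-Rice network (Theorem 3)

We use the following forms of Rice's formula [20]. Let $X$ be a centered stationary Gaussian process with $C^1$ paths, variance $\sigma^2$, derivative variance $\dot\sigma^2$, and correlation function satisfying $|\rho(t)|<1$ for $t\ne0$. In this appendix $h=\theta/\sigma$.

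- The upcrossings of $\theta$ have rate $(\dot\sigma/2\pi\sigma)e^{-h^2/2}$.
- Their second factorial moment density is the density of $(X(0),X(t))$ at $(\theta,\theta)$, multiplied by $\mathbb E[\dot X(0)^+\dot X(t)^+\mid X(0)=X(t)=\theta]$.
- Seen from an upcrossing at $t$, the law of $X(0)$ is obtained by conditioning on $X(t)=\theta$ and weighting by $\dot X(t)^+$.

Divide $X$ by $\sqrt\varepsilon$. Fix $n$, and put $w=\tau_n/L$ and $W=L(1+\tau_n)$. For an even bounded function $p$ and for $v,v'\in L^1\cap L^2$, define
$$\langle v,v'\rangle_p=\int v\cdot v'+\iint v(u)\cdot v'(u')\,p(u-u')\,du\,du' .$$
Let $B\ge1$ be a constant, to be fixed in Step 2. Let $\mathcal P_n$ be the set of even $p\in L^\infty(\mathbb R)$ for which this form is positive semidefinite and
$$0\le p\le B,\qquad p(t)\le\varepsilon^{1/8}\ \text{ for }|t|\ge W,\qquad 1+\int_{-w}^wp\ \ge\ \frac w{J_n}.\tag{27}$$
This set is convex and weak-\* compact. It contains $J_n^{-1}(1-|t|/w)^+$.

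For $p\in\mathcal P_n$, let $X$ have the covariance prescribed by (8),
$$\mathcal C(t)=\chi/L+Sk_1(t)+\langle\mathbf g,\mathbf g(\cdot+t)\rangle_p .$$
Choose $h>0$ so that the upcrossing rate is $\varepsilon$; Step 1 shows that this is possible. Write the second factorial moment density of the upcrossings as $\varepsilon\,\mathcal Tp$. A fixed point of $\mathcal T$ is a stationary balanced state. Unless stated otherwise, constants may depend on $\tau_1,m,S,\chi$ and $B$.

**Step 1: variances.** We have $g_a'=(e_M-g_a)/\tau_a$, and (10) gives $\sum_aJ_a/\tau_a\le2/\tau_1$ for small $\varepsilon$. So the supremum, $L^1$ norm and total variation of $\mathbf g'$ are bounded in terms of $\tau_1$ alone. For upper bounds we use $\|v\|_p^2\le\|v\|_2^2+B\|v\|_1^2$. For lower bounds we keep only the independent component with covariance $Sk_1$. With $c',C'$ depending only on $\tau_1$, this gives
$$\begin{gathered}c'S\le\dot\sigma^2\le C'(S+B),\qquad \operatorname{Var}(\dot X(t)-\dot X(0))\le C'(S+B)\min(|t|,1),\\ \sigma^2(1-\rho(t)^2)=\operatorname{Var}(X(t)\mid X(0))\ge c'S\min(t^2,1).\end{gathered}\tag{28}$$
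In particular, $X$ has $C^1$ paths.

Split $\mathbf g=\mathbf g_\le+\mathbf g_>$ according to $a\le n$ or $a>n$. For every $a$, $\|g_a\|_p^2\le1+B$. Since $k_a\le1/\tau_a$ and $\int k_a=1$, we also have $\|g_a\|_p^2\le(1+2BW)/\tau_a+\varepsilon^{1/8}$. By (10),
$$\|\mathbf g_>\|_p\le CL^{-5/2}.\tag{29}$$
For $n\ge2$, we have $k_n\ge c/\tau_n$ on $[-w,w]$. The last condition in (27) then gives $J_n^2\|g_n\|_p^2\ge cJ_n/L$. All contributions to $\mathcal C$ are nonnegative, so for every $n$
$$c\max(1,J_n/L)\le\sigma^2\le CJ_n^2 .\tag{30}$$
Consequently $h^2/2=L+\ln(\dot\sigma/2\pi\sigma)$ lies in $[0.9L,2L]$.

**Step 2: the uniform bound.** By the two Rice formulas,
$$\mathcal Tp(t)=\frac{\mathbb E[\dot X(0)^+\dot X(t)^+\mid X(0)=X(t)=\theta]}{\dot\sigma\,\sigma\sqrt{1-\rho^2}}\ \exp\Big(-\frac{h^2}2\,\frac{1-\rho}{1+\rho}\Big).$$
Let $U=\frac12(\dot X(0)+\dot X(t))-(X(t)-X(0))/t$. On the conditioning event, $\dot X(0)^+\dot X(t)^+\le U^2$. Both $U$ and $X(t)-X(0)$ are uncorrelated with $X(t)+X(0)$. The conditional mean of $U$ is therefore zero, and the numerator is at most $\operatorname{Var}U$.

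The variable $U$ is an average of increments of $\dot X$ over lags at most $|t|$. By (28), the fraction is at most $C'(S+B)/(c'S)$. Choose $B=\max(1,2C'/c')$ and $S_0=B$. Then
$$\mathcal Tp(t)\le B\exp\Big(-\frac{h^2}2\,\frac{1-\rho(t)}{1+\rho(t)}\Big)\le B.\tag{31}$$

**Step 3: long lags.** For $a\le n$, $\int_W^\infty g_a\le2e^{-L}$. For $|t|\ge2W$, Eq. (27) thus gives
$$\langle\mathbf g_\le,\mathbf g_\le(\cdot+t)\rangle_p\le CJ_n^2\varepsilon^{1/8}\le C\varepsilon^{1/40}.$$
By (29) and $\|\mathbf g_\le\|_p\le\sigma$, the terms involving $\mathbf g_>$ are at most $C\sigma L^{-5/2}$. So $\rho(t)\le C/L$ for $|t|\ge2W$.

The Cauchy–Schwarz inequality for $X(0)$ and $X(t)+X(-t)$ gives $2\rho(t)^2\le1+\rho(2t)$. Hence $\rho(t)\le3/4$ already for $|t|\ge W$. There, (31) gives $\mathcal Tp\le B\varepsilon^{0.9/7}\le\varepsilon^{1/8}$.

**Step 4: short lags.** For $n=1$, the last condition in (27) is automatic because $w\le1$. Let $n\ge2$ and $|t|\le w$. The kernel $k_n$ is a positive mixture of translates of $e^{-|\cdot|/\tau_n}$, so $k_n(u+t)\ge e^{-|t|/\tau_n}k_n(u)$. Since $p\ge0$,
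$$J_n^2\|g_n(\cdot+t)-g_n\|_p^2\le2\sigma^2/L .$$
The other components of $X(t)-X(0)$ have variance at most $CJ_{n-1}^2\le C\sigma^2/L^2$, by (10), (29) and (30). Thus $1-\rho(t)\le C/L$.

Seen from an upcrossing at $t\in(0,w]$,
$$X(0)/\sigma=\rho h+b_1Z_1+b_2Z_2,\qquad b_1^2+b_2^2=1-\rho^2,$$
where $Z_1$ is standard Rayleigh and $Z_2$ is standard Gaussian. Hence $|X(0)/\sigma-h|$ has mean at most $C/h$. For a suitable constant $M$, the event $G=\{X(0)/\sigma>h-M/h\}$ therefore has probability at least $1/2$ as seen from the upcrossing.

Let $\mathcal N$ count the upcrossings in $[0,w]$. We have shown that $\mathbb E[\mathcal N\mathbf 1_G]\ge\varepsilon w/2$. On the other hand,
$$\mathbb P(G)\le Ce^{-h^2/2}/h\le C\varepsilon J_n/h .$$
By the Cauchy–Schwarz inequality,
$$\varepsilon w\Big(1+\int_{-w}^w\mathcal Tp\Big)\ \ge\ \mathbb E\mathcal N^2\ \ge\ \frac{(\varepsilon w/2)^2}{\mathbb P(G)}\ \ge\ \frac{c\,\varepsilon w^2h}{J_n}.$$
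Since $h\to\infty$, the last condition in (27) holds for $\mathcal Tp$.

**Step 5: the fixed point.** The form $\langle\cdot,\cdot\rangle_{\mathcal Tp}$ is positive semidefinite, because it comes from a second moment measure. So $\mathcal T$ maps $\mathcal P_n$ into itself.

If $p_i\to p$ weak-\*, then $\mathcal C$, $\mathcal C'$ and $\mathcal C''$ converge pointwise, because $k,k',k''\in L^1$. By (28) and Rice's formula, $\mathcal Tp_i(t)\to\mathcal Tp(t)$ for $t\ne0$. By (31), the convergence also holds weak-\*. This topology is metrizable on $\mathcal P_n$, so $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point in each $\mathcal P_n$. By (10), the variance ranges (30) are disjoint, so these $m$ states are distinct.

**Step 6: mixing.** Let $p$ be such a fixed point. Let $\Xi(t)$ be the matrix of correlations between $(X(0),\dot X(0))$ and $(X(t),\dot X(t))$. The $L^1$ norms of $k$, $k'$ and $k''$ are at most $CJ_m^2$. By (27), $\|\Xi(t)\|\le C/L$ for all large $t$.

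Let $\varphi_\Xi$ be the density of the four standardized variables. Rice's formula reads
$$\varepsilon p(t)=\frac{\dot\sigma^2}{\sigma^2}\int_0^\infty\!\!\int_0^\infty xx'\,\varphi_{\Xi(t)}(h,x,h,x')\,dx\,dx',$$
and the right side equals $\varepsilon^2$ at $\Xi=0$. For $\|\Xi\|\le C/L$ and $h^2\le4L$, at the point $(h,x,h,x')$,
$$\varphi_\Xi\le C\varphi_0\,e^{(x^2+x'^2)/4},\qquad|\nabla_\Xi\varphi_\Xi|\le C(L+x^2+x'^2)\varphi_\Xi .$$
So for large $t$, $p(t)$ is at most $C\varepsilon$ and is a $CL\varepsilon$-Lipschitz function of $\Xi(t)$.

Let $\operatorname{osc}$ denote $\limsup-\liminf$ as $t\to\infty$. By (8), each entry of $\Xi$ has oscillation at most $CJ_m^2\operatorname{osc}p$. Therefore
$$\operatorname{osc}p\le CL\varepsilon J_m^2\operatorname{osc}p,$$
which forces $\operatorname{osc}p=0$. Thus $p$ has a limit $p_\infty\le C\varepsilon$, and
$$\mathcal C(t)\to\alpha^2:=\chi/L+p_\infty\bar J^2 .$$
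It follows that $X=\alpha x+\tilde X$, where $\tilde X$ is an independent stationary Gaussian process whose covariance tends to zero. Such a process is mixing. The ergodic theorem and Rice's formula give (11), with $\sigma_V^2=\sigma^2-\alpha^2$ and $\nu^{\max}=\dot\sigma/2\pi\sigma_V$.

**Step 7: the rate distributions.** Put $\rho_\infty=\alpha^2/\sigma^2$, which tends to zero as $\varepsilon\to0$. By (11),
$$\ln\frac{\nu(x)}\varepsilon=-\frac12\ln(1-\rho_\infty)+\frac{2h\sqrt{\rho_\infty}\,x-h^2\rho_\infty-\rho_\infty x^2}{2(1-\rho_\infty)} .$$
It remains to find the limit of $h^2\rho_\infty$. In every state, $L\alpha^2\to\chi$.

For $n\ge2$, Eqs. (10) and (30) give $\sigma^2\ge cL^2$, so $h^2\rho_\infty\to0$ and $\nu/\varepsilon\to1$. The mean number of further spikes within a time $w$ of a spike is $\int_{-w}^wp$. By (27) and (10), this is at least $L^2\sqrt{\tau_1\tau_n}-1\ge\sqrt{\tau_n}$.

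For $n=1$, $\sigma$ is bounded, so $h^2/L\to2$. By (28) and (31), $p(t)\to0$ as $\varepsilon\to0$ for each $t\ne0$. Dominated convergence and (29) give
$$\sigma^2\to(S+1)k_1(0)=\frac{S+1}{2(1+\tau_1)} .$$
Hence $h^2\rho_\infty\to4\chi(1+\tau_1)/(S+1)=\beta^2$. ∎
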